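# Lower Bounds and Near-Optimal Weights for High-Gain Graph Neural Network Observers in Multi-Agent Target Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distributed observer can compensate for the dynamics of a moving target with a graph neural network (GNN) or graph attention network (GAT) that has separate weights at each agent. This paper bounds the smallest achievable ultimate estimation error from both sides. The setting is a Lipschitz second-order target in $\mathbb R^n$ and tanh networks of fixed depth and fixed width at least $2n$. The weights are constant and of size polynomial in the number $N$ of agents, and the gain $k_1$ exceeds a polynomial threshold. Up to logarithmic factors, the optimal error on the worst graph is $N^{2-1/(2n)}/k_1$, whereas weights shared by all agents give $N^2/k_1$. The improvement comes from making the agents' approximation errors cancel in the consensus loop. On grids pinned along a face, the benefit saturates at dimension four, and message passing gains at most logarithmic factors over per-agent deep neural networks (DNNs). On large, fully pinned Ramanujan graphs, it gains a power of the degree. The lower bounds hold with or without the weight-disagreement term of the existing observer; the upper bounds in general omit it. With at least two hidden layers of width $4n$, a local randomized update law attains the worst-graph rate online, in expected time-averaged error, without knowledge of the target dynamics or the graph.

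## I. Introduction

Teams of agents are often asked to follow a target that only some of them can sense. A distributed observer spreads the measurements through the communication graph, and a neural network at each agent can supply the unknown target acceleration. Each agent carries only a small network, so it is natural to ask how accurate a large team of such agents can be.

Fallin, Nino, Patil, Bell, and Dixon [1] developed GNN and GAT observers with agent-specific weights and Lyapunov-based update laws. In six-agent simulations they report improvements of 20.8% and 48.1% over a per-agent DNN, and they suggest that message passing is especially useful on sparse graphs. The approach has since been applied to indirect influencing [2]. The ultimate bound in [1] depends on how well each agent individually approximates the target dynamics, and the update law pulls the agents' weights together. Agreement of the weights is also the aim of consensus-based GNN training [3]. We know of no earlier lower bound on the error of these observers.

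The observer does not need each agent to approximate the target well. At high gain, the approximation errors reach the estimation error through the inverse of the graph interaction matrix, which averages them. This is a pinned version of the blended dynamics principle, by which strongly coupled heterogeneous agents follow their average vector field [4], [5]. The dependence of such averaging on lattice dimension is familiar from network coherence [6]. Those works do not ask how well a limited number of parameters per agent can be used. Ridge approximation theory [7]–[10] gives rates for a single network, whose neurons may be combined freely. Here the graph prescribes the combinations, and all $N$ of them must be accurate at once.

This work quantifies how many agents can pool their networks. Let $\tau/k_1$ be the error scale without a network, and let $\kappa$ be the condition number of the graph interaction matrix. Let $M$ be the largest number of agents whose weights enter one agent's output. We prove the following for networks of fixed size, weights of polynomial size, and gains above a polynomial threshold.

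1. On every graph, no choice of constant weights reduces the worst-case error by more than a factor $\min\{N,M\kappa^2\}^{1/(2n)}$, up to a logarithm. Shared weights reduce it by at most a logarithmic factor (Theorem 1).
2. A construction with width $2n$ gives an upper bound on every graph, for the observer without its weight-disagreement term (Theorem 2). It meets the lower bound, up to logarithms, for the worst graph and for the pinned rings, grids, complete graphs, and expanders of Table I.
3. With at least two hidden layers of width $4n$, a randomized update law that uses only $N$ and local signals attains the worst-graph rate in expected time-averaged error. Its adaptation gain may be arbitrarily small, and it needs no excitation condition (Theorem 3).

The proofs use Maurey's sampling argument [7], [11], metric entropy [12], ridge function representations [8]–[10], and multilevel Monte Carlo sampling [13]. The lower bound has two further ingredients. A small estimation error forces $O(\kappa^2)$ agents to determine the target dynamics. In addition, a family of measure-preserving targets turns an approximation error into a persistent closed-loop error.

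## II. Preliminaries

### A. Notation

The Euclidean and Frobenius norms are both written $\|\cdot\|$. The vector of ones is $\mathbf 1$, the standard basis vectors are $e_j$, and $[N]\triangleq\{1,\dots,N\}$. Vectors indexed by agents are stacked as the rows of a matrix, which is denoted by dropping the index.

Let $d\triangleq2n$, let $\Omega$ be the closed unit ball of $\mathbb R^d$, and let $\mu$ be the uniform probability measure on $\Omega$. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\log$ has base 2.

The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $n$ and on the parameters $k,w,\alpha_1$ introduced below.

### B. Graphs

Let $G$ be a connected undirected graph on $V=[N]$, $N\ge2$, with adjacency matrix $A$ and Laplacian $\mathcal L_G$. The set of nodes within distance $m$ of $i$ is $\bar{\mathcal N}_i^m$, and $\bar{\mathcal N}_i\triangleq\bar{\mathcal N}_i^1$. Let $P$ be the stochastic matrix obtained by normalizing the rows of $A+I$.

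Agent $i$ is *pinned*, written $b_i=1$, if it senses the target; otherwise $b_i=0$. At least one agent is pinned. The graph interaction matrix is $\mathcal H\triangleq\mathcal L_G+\operatorname{diag}(b_1,\dots,b_N)$, with extreme eigenvalues $\underline\lambda$ and $\bar\lambda$. Define
$$
\kappa\triangleq\frac{\bar\lambda}{\underline\lambda},\qquad
\tau\triangleq\frac{\|\mathcal H^{-1}\mathbf 1\|}{\sqrt N},\qquad
\nu_m\triangleq\max_j\|\mathcal H^{-1}P^me_j\|,\qquad
K_m\triangleq\frac{\tau^2}{\nu_m^2}.\tag{1}
$$

**Lemma 1.** *The entries of $\mathcal H^{-1}$ are positive. Moreover, $\underline\lambda\ge N^{-2}$, $1\le\bar\lambda\le N+1$, $1\le\tau\le N^2$, $\nu_0^2\le N^3$, and $K_m\le N$.*

All lemmas are proved in the Appendix.

## III. Graph Neural Network Architectures

### A. DNN, GNN, and GAT

We use the architectures of [1] with $\sigma=\tanh$ and $k\ge1$ hidden layers of width $w$. Given inputs $x_i\in\mathbb R^d$, set $\phi_i^{(-1)}\triangleq[x_i^\top,1]^\top$ and
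$$
\phi_i^{(j)}\triangleq\begin{bmatrix}\sigma\Big(W_i^{(j)\top}\sum_{i'\in\bar{\mathcal N}_i}\beta_{ii'}^{(j)}\phi_{i'}^{(j-1)}\Big)\\1\end{bmatrix}\quad(0\le j<k),\qquad
\phi_i\triangleq W_i^{(k)\top}\phi_i^{(k-1)}\in\mathbb R^n.\tag{2}
$$
The three architectures differ in their aggregation coefficients.

- For the DNN, $\beta^{(j)}_{ii}=1$ and all other coefficients vanish.
- For the GNN, every $\beta^{(j)}_{ii'}$ equals $1$.
- For the GAT, $\beta^{(j)}_{ii'}$ is the softmax over $i'\in\bar{\mathcal N}_i$ of $a_i^{(j)\top}\big(W_i^{(j)\top}\phi_i^{(j-1)}\oplus W_i^{(j)\top}\phi_{i'}^{(j-1)}\big)$, where $\oplus$ is concatenation.

Let $\theta_i$ collect the weights of agent $i$. For a bound $\bar\theta\ge1$, put
$$
\Theta\triangleq\{\theta:\|\theta_i\|\le\bar\theta\text{ for all }i\},\qquad\Lambda\triangleq N\bar\theta .
$$
Let $\ell\triangleq0$ for the DNN and $\ell\triangleq k-1$ for the GNN and GAT. Then $\phi_i$ depends only on the weights of the agents in $\bar{\mathcal N}_i^\ell$. Define
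$$
M\triangleq\max_i|\bar{\mathcal N}_i^\ell|,\qquad \overline K\triangleq\min\{N,M\kappa^2\}.\tag{3}
$$
An argument $x\in\mathbb R^d$, as in $\phi_i(x,\theta)$, means that every agent has input $x$.

**Lemma 2.** *For $\theta\in\Theta$ and all inputs, $\|\phi_i\|\le\Lambda^C$. If also $\|x_j\|\le2$ for all $j$, then all first and second partial derivatives of $\phi_i$ in the inputs and weights are bounded by $\Lambda^C$.*

### B. Approximation Capabilities

A single neuron cannot approximate a general Lipschitz function, but a random neuron can do so on average.

**Lemma 3.** *Let $f:\mathbb R^d\to[-2,2]$ be 2-Lipschitz, and let $h=2^{-J}$ for an integer $J\ge0$. There is a random function $\zeta(x)=\mathsf c\,\sigma'(\mathsf a^\top x+\mathsf b)$ with*
$$
\|\mathsf a\|\le h^{-1},\qquad|\mathsf b|\le(J+2)h^{-1},\qquad|\mathsf c|\le C(J+1)^{3/2}h^{(1-d)/2},
$$
*such that, for all $x\in\Omega$,*
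$$
|\mathbb E\zeta(x)-f(x)|\le Ch,\qquad\mathbb E\zeta(x)^2\le C(J+1)^2h^{2-d}.
$$

The next lemma places such neurons, and Gaussian ones, in any of the three architectures.

**Lemma 4.** *For each $C_0$ there is a constant $C$, which may depend on $C_0$, with the following properties.*

*(a) Let $w\ge2n$ and $0\le m\le\ell$. Let each entry of $\zeta(x)\in\mathbb R^{N\times n}$ have the form $\mathsf c\,\sigma'(\mathsf a^\top x+\mathsf b)$, with parameters bounded by $N^{C_0}$. Then some weights of norm at most $N^C$ give $\|\phi(x,\theta)-P^m\zeta(x)\|\le N^{-3}$ on $\Omega$.*

*(b) Let $k\ge2$ and $w\ge4n$. Let $\mathsf c_i$, $s_i$, and $\|p_i\|$ lie in $[0,N^{C_0}]$, where $p_i\in\mathbb R^d$. Then some hidden weights and vectors $\omega_i$, all of norm at most $N^C$, give*
$$
\big|\omega_i^\top\phi_i^{(k-1)}(x,\theta)-\mathsf c_ie^{-s_i\|x-p_i\|^2}\big|\le N^{-3}\qquad(x\in\Omega,\ i\in V).
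$$

## IV. Problem Formulation

### A. System Dynamics

The target has state $Q_0\triangleq[q_0^\top,\dot q_0^\top]^\top\in\mathbb R^d$ and obeys
$$
\ddot q_0=f(Q_0),\qquad Q_0(0)\in\Omega.\tag{4}
$$

**Assumption 1.** The drift belongs to the class $\mathcal F$ of 2-Lipschitz maps $f:\mathbb R^d\to\mathbb R^n$ with $\|f\|\le2$ for which $\Omega$ is forward invariant under (4).

This is a normalized form of the boundedness and Lipschitz assumptions in [1]. The class contains many drifts whose flows preserve a nearly uniform measure.

**Lemma 5.** *There is $c_0\in(0,1)$, depending only on $n$, such that for every $h\in(0,c_0]$ some finite set $\mathcal F_h\subset\mathcal F$ has the following properties:*

*(i) $\log|\mathcal F_h|\ge c_0h^{-d}$;*

*(ii) $\|f-f'\|_\mu\ge c_0h$ for distinct $f,f'\in\mathcal F_h$;*

*(iii) for each $f\in\mathcal F_h$, the flow of (4) preserves a probability measure $\rho\,d\mu$ with $\rho\ge1/2$.*

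Agent $i$ keeps an estimate $\hat Q_i\triangleq[\hat q_i^\top,\dot{\hat q}_i^\top]^\top$, which is also its network input. For a fixed $\alpha_1>0$, let
$$
\tilde q_i\triangleq q_0-\hat q_i,\qquad\tilde Q_i\triangleq Q_0-\hat Q_i,\qquad r_i\triangleq\dot{\tilde q}_i+\alpha_1\tilde q_i .
$$
The row $(\mathcal Hr)_i$ is available to agent $i$. The observer is
$$
\ddot{\hat q}_i=\psi_i+k_1(\mathcal Hr)_i,\qquad
\psi_i\triangleq\phi_i+\chi\sum_{j\in\bar{\mathcal N}_i^\ell}\nabla_{\theta_j}\phi_i\,(\theta_i-\theta_j),\tag{5}
$$
with $\chi\in\{0,1\}$. The choice $\chi=1$ gives the observer of [1], and $\chi=0$ omits its weight-disagreement term. We study only the observer, and not the local controller that steers each agent to its own estimate.

Since $\dot{\tilde q}=-\alpha_1\tilde q+r$ is a stable filter,
$$
\|r\|\le C\|\tilde Q\|,\qquad
\limsup_{t\to\infty}\|\tilde Q\|\le C\limsup_{t\to\infty}\|r\|,\qquad
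\int_0^T\!\|\tilde Q\|^2dt\le C\Big(\|\tilde q(0)\|^2+\int_0^T\!\|r\|^2dt\Big).\tag{6}
$$

### B. Objective

We seek the smallest ultimate error, in root mean square over the agents, that constant weights can guarantee:
$$
U^*\triangleq\sup_{f\in\mathcal F}\ \inf_{\theta\in\Theta}\ \sup_{Q_0(0),\,\hat Q(0)}\ \limsup_{t\to\infty}\frac{\|\tilde Q(t)\|}{\sqrt N}.\tag{7}
$$
A solution that escapes in finite time counts as an infinite error. The weights may depend on $f$ and on the graph, so $U^*$ is the performance of a perfectly trained network.

## V. Observer Synthesis

### A. Design of Constant Weights

The analysis below shows that $k_1r(t)$ is ultimately close to $\mathcal E(Q_0(t),\theta)$, where
$$
\mathcal E(x,\theta)\triangleq\mathcal H^{-1}\big(\mathbf 1f(x)^\top-\psi(x,\theta)\big).\tag{8}
$$
We therefore design for a small $\mathcal E$ and allow the individual errors $f-\psi_i$ to be large. Each agent receives an independent neuron from Lemma 3 for each component of $f$. The last $m$ hidden layers average these neurons with $P^m$, and the consensus loop then applies $\mathcal H^{-1}$.

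### B. Adaptive Update Law Design

When $f$ is unknown, we use Gaussian neurons, as in [14], because their coefficients can be learned locally. Choose an integer $J\ge0$ with $2^{Jd}\le N$. For $0\le j\le J$ and $p\in\mathbb R^d$, let
$$
\varphi_{j,p}(x)\triangleq e^{-4^j\|x-p\|^2/2},\qquad
\mathcal G_j(x-p)\triangleq(2\pi)^{-n}2^{jd}\varphi_{j,p}(x),
$$
and let $\varphi_{-1,p}\triangleq0$. Thus $\mathcal G_j$ is the centered normal density with covariance $4^{-j}I$.

Let $\mathcal X$ be the ball of radius $1+\sqrt d+\sqrt{2\ln N}$ about the origin. By Gaussian concentration, $\mathcal G_j(x-\cdot)$ has mass at most $1/N$ outside $\mathcal X$ for every $x\in\Omega$. Put $S\triangleq(J+1)\operatorname{vol}(\mathcal X)$, so that $S\le C\log^{n+1}N$.

Each agent independently draws $j_i$ uniformly from $\{0,\dots,J\}$, a point $p_i$ uniformly from $\mathcal X$, and a point $p_i'$ from the normal distribution with mean $p_i$ and covariance $3\cdot4^{-j_i}I$. Using Lemma 4(b), it fixes its hidden weights so that
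$$
\big|\omega_i^\top\phi_i^{(k-1)}(x,\theta)-S\,\mathcal G_{j_i}(x-p_i)\big|\le N^{-3}\qquad(x\in\Omega).\tag{9}
$$
Its output weights are $W_i^{(k)}=\omega_i(y_i-y_i')^\top$, where $y_i(0)=y_i'(0)=0\in\mathbb R^n$ and
$$
\begin{aligned}
\dot y_i&=\gamma\big[\varphi_{j_i,p_i}(\hat Q_i)\big(\operatorname{sat}(\ddot{\hat q}_i)-y_i\big)-N^{-3}y_i\big],\\
\dot y_i'&=\gamma\big[\varphi_{j_i-1,p_i'}(\hat Q_i)\big(\operatorname{sat}(\ddot{\hat q}_i)-y_i'\big)-N^{-3}y_i'\big].
\end{aligned}\tag{10}
$$
Here $\gamma\in(0,1]$, and $\operatorname{sat}$ is the projection onto the ball of radius 2. The signal $\ddot{\hat q}_i$ is the right-hand side of (5), which agent $i$ already computes. With $\chi=0$, no weights or gradients are exchanged.

## VI. Stability Analysis

**Lemma 6.** *There is a constant $C_1$ with the following property. Let $f\in\mathcal F$ and $k_1\ge2\Lambda^{C_1}$. Let $\theta(t)\in\Theta$ be continuously differentiable with $\|\dot\theta_i\|\le\bar\theta$, and suppose that $\chi=0$ or $\tilde Q(0)=0$. Then the solution of (5) exists for all $t\ge0$, and*
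$$
\limsup_{t\to\infty}\ \max\big\{\|\tilde Q\|,\ \|\ddot{\tilde q}\|,\ \|k_1r-\mathcal E(Q_0,\theta)\|\big\}\le\Lambda^{C_1}/k_1 .
$$
*Moreover, $\sup_t\|\tilde Q(t)\|$ has a finite bound that does not depend on $\theta(\cdot)$.*

The first main result applies to every graph, to all three architectures, and to both values of $\chi$.

**Theorem 1.** *There are constants $c,C$ such that the following holds for $k_1\ge\Lambda^C$. There is $f\in\mathcal F$ such that, for every constant $\theta\in\Theta$, some solution with $Q_0(0)\in\Omega$ and $\tilde Q(0)=0$ satisfies*
$$
\liminf_{T\to\infty}\Big(\frac1{NT}\int_0^T\|\tilde Q\|^2dt\Big)^{1/2}\ \ge\ \frac{c\,\tau}{k_1\,(\overline K\log\Lambda)^{1/d}}.\tag{11}
$$
*In particular, the right-hand side is a lower bound on $U^*$. If the weights are restricted to $\theta_1=\dots=\theta_N$, the statement holds with $\overline K$ replaced by $1$.*

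*Proof.* We first show that a small $\mathcal E$ yields an approximation of $f$ by few agents. Fix $f$ and $\theta$, and let $\delta>0$ satisfy $\|\mathcal E(\cdot,\theta)\|_\mu\le\sqrt N\delta$. Put $\varepsilon_j\triangleq f-\psi_j(\cdot,\theta)$. Then $\varepsilon=\mathcal H\mathcal E$, so $\sum_j\|\varepsilon_j\|_\mu^2\le\bar\lambda^2N\delta^2$.

Let $z\triangleq\mathcal H^{-2}\mathbf 1/(N\tau^2)$. By (1) and Lemma 1, $z$ is a positive probability vector with
$$
\|\mathcal Hz\|=\frac1{\sqrt N\tau},\qquad\|z\|\le\frac1{\underline\lambda\sqrt N\tau}.
$$
Hence
$$
\Big\|\sum_jz_j\varepsilon_j\Big\|_\mu=\|(\mathcal Hz)^\top\mathcal E\|_\mu\le\delta/\tau.\tag{12}
$$
Draw an index $j$ with probability $z_j^2/\|z\|^2$, and let
$$
Y\triangleq\frac{\|z\|^2}{z_j}(\varepsilon_j,\delta)\in L^2(\mu;\mathbb R^n)\times\mathbb R .
$$
Then $\mathbb EY=(\sum_jz_j\varepsilon_j,\delta)$ and
$$
\mathbb E\|Y\|^2=\|z\|^2\sum_j\big(\|\varepsilon_j\|_\mu^2+\delta^2\big)\le2\kappa^2\delta^2/\tau^2 .
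$$
The average of $\lceil8\kappa^2\rceil$ independent copies of $Y$ is therefore within $\delta/(2\tau)$ of $\mathbb EY$ for some outcome. This outcome gives a vector $z'\ge0$ with at most $9\kappa^2$ nonzero entries such that
$$
|\mathbf 1^\top z'-1|\le\frac1{2\tau}\le\frac12,\qquad\Big\|\sum_jz_j'\varepsilon_j\Big\|_\mu\le\frac{3\delta}{2\tau}.
$$
Let $\mathcal C$ be the set of convex combinations of at most $\min\{N,9\kappa^2\}$ of the functions $\psi_j(\cdot,\theta)$, as $\theta$ ranges over $\Theta$. Dividing $z'$ by $\mathbf 1^\top z'$ shows that
$$
\operatorname{dist}_\mu(f,\mathcal C)\le3\delta/\tau.\tag{13}
$$

Next, we bound the size of $\mathcal C$. There are at most $N^{9\overline K}$ choices for the agents in the combination. Their outputs involve the weights of at most $\min\{N,9\kappa^2M\}\le9\overline K$ agents. For each choice, the combination thus depends on at most $C\overline K$ parameters in $[-\bar\theta,\bar\theta]$. By Lemma 2, this dependence is $\Lambda^C$-Lipschitz for either value of $\chi$. Consequently, for $0<\epsilon\le1$, the set $\mathcal C$ has an $\epsilon$-net of log-cardinality at most $C\overline K\log(\Lambda/\epsilon)$.

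Take $h\triangleq(C_2\overline K\log\Lambda)^{-1/d}$ and $\epsilon\triangleq c_0h/4$. Since $\overline K\le\Lambda$, the log-cardinality is at most $C\overline K(\log\Lambda+\log C_2)$, with $C$ independent of $C_2\ge 1$. For a large constant $C_2$, this is less than $c_0h^{-d}$, and also $h\le c_0$.

By Lemma 5, an open ball of radius $2\epsilon$ contains at most one member of $\mathcal F_h$, and $\mathcal F_h$ is larger than the net. Some $f\in\mathcal F_h$ is therefore at distance at least $2\epsilon$ from the net, and hence at least $\epsilon$ from $\mathcal C$. By (13),
$$
\|\mathcal E(\cdot,\theta)\|_\mu\ge c_0\sqrt N\,\tau h/12\qquad\text{for every }\theta\in\Theta.\tag{14}
$$
For shared weights, (12) places $f$ within $\delta/\tau$ of $\sum_jz_j\psi_j$, which depends on a single weight vector. The same counting then gives (14) with $\overline K$ replaced by $1$.

Finally, we return to the closed loop. The flow of this $f$ preserves $\rho\,d\mu$, with $\rho\ge1/2$. By Birkhoff's ergodic theorem, the time average of $\|\mathcal E(Q_0(t),\theta)\|^2$ converges for almost every initial state, and the $\rho\,d\mu$-mean of the limit is $\int\|\mathcal E\|^2\rho\,d\mu$. For some initial state, the limit is thus at least $\|\mathcal E\|_\mu^2/2$. Lemma 6 and (14) give
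$$
\liminf_{T\to\infty}\Big(\frac{k_1^2}{NT}\int_0^T\|r\|^2dt\Big)^{1/2}\ge c\,\tau h-\Lambda^{C_1}/k_1 .
$$
Since $\tau h\ge c/\Lambda$, the second term is at most half of the first when $k_1\ge\Lambda^C$. Now (6) yields (11). ∎

**Theorem 2.** *There is a constant $C$ with the following property. Let $\chi=0$, $w\ge2n$, $\bar\theta\ge N^C$, and $k_1\ge\Lambda^C$. Then, for every graph, each architecture, and each $m\in\{0,\dots,\ell\}$,*
$$
U^*\le\frac{C\tau}{k_1}\Big(\frac{\log^3N}{K_m}\Big)^{1/d}.\tag{15}
$$

*Proof.* For $k_1\ge\Lambda^C$, the remainder in Lemma 6 is at most $1/N$. By (6) and Lemma 1, it therefore suffices to find, for each $f\in\mathcal F$, weights with
$$
\sup_{x\in\Omega}\|\mathcal E(x,\theta)\|\le C\sqrt N\,\tau\,(\log^3N/K_m)^{1/d}.\tag{16}
$$
Zero weights give $\|\mathcal E\|\le2\sqrt N\tau$, which settles the case $K_m<\log^3N$. Otherwise, let $J\ge0$ be the largest integer with $2^{Jd}\le K_m/\log^3N$, and put $h\triangleq2^{-J}$. Then $h\ge N^{-1/2}$ and $J+1\le2\log N$.

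Fix one component of $f$, and let $\zeta_1,\dots,\zeta_N$ be independent copies of its neuron from Lemma 3. Consider
$$
Z(x)\triangleq\sum_j\big(\zeta_j(x)-\mathbb E\zeta_j(x)\big)\,\mathcal H^{-1}P^me_j .
$$
The summands are independent centered vectors in $\mathbb R^N$. Their norms are at most $\mathsf R$, and their second moments sum to at most $\mathsf v$, where
$$
\mathsf R\triangleq C\nu_mh^{(1-d)/2}\log^{3/2}N,\qquad\mathsf v\triangleq CN\nu_m^2h^{2-d}\log^2N .
$$
For such vectors, Bernstein's inequality [15, Theorem 1.6] states that
$$
\Pr\{\|Z(x)\|\ge s\}\le(N+1)\exp\Big(\frac{-s^2/2}{\mathsf v+\mathsf Rs/3}\Big).
$$
Since $\log N\le C\sqrt{Nh}$, we have $\mathsf R\log N\le C\sqrt{\mathsf v\log N}$. Also, $Z$ is $N^C$-Lipschitz for every outcome. Apply the inequality with $s=C\sqrt{\mathsf v\log N}$ on a net of $\Omega$ with mesh $N^{-C}$, and take a union bound. Some outcome then satisfies
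$$
\sup_\Omega\|Z\|\le C\sqrt N\,\nu_mh^{1-d/2}\log^{3/2}N+h\le C\sqrt N\tau h ,
$$
where the last step uses $h^{-d}\log^3N\le\tau^2/\nu_m^2$.

Choose such an outcome for each component of $f$, and collect the neurons in $\zeta(x)\in\mathbb R^{N\times n}$. Because $P\mathbf 1=\mathbf 1$, each column of $\mathcal H^{-1}(\mathbf 1f^\top-P^m\zeta)$ equals $-Z$ plus $\mathcal H^{-1}\mathbf 1$ times the bias in Lemma 3. Its norm is thus at most $C\sqrt N\tau h$. Lemma 4(a) realizes $P^m\zeta$ with weights in $\Theta$, and adds at most $N^{-3}/\underline\lambda\le1/N$ to the error. By the maximality of $J$, this proves (16). ∎

**Remark 1.** For $m=0$, the constructed GAT has the same weights at all agents in layers $0,\dots,k-2$. These are the only layers through which other agents affect $\phi_i$, so the disagreement term in (5) vanishes identically. The same is true for the GNN on a regular graph, and the term is always zero for the DNN. In these cases, (15) with $m=0$ also holds for $\chi=1$.

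The last result requires no knowledge of $f$.

**Theorem 3.** *There is a constant $C$ with the following property. Let $\chi=0$, $k\ge2$, $w\ge4n$, and $k_1\ge N^C$. Use the design of Section V-B with any of the architectures, and put $h\triangleq2^{-J}$. For every graph, $f\in\mathcal F$, $\gamma\in(0,1]$, and deterministic initial states $Q_0(0)\in\Omega$ and $\hat Q(0)$, all signals are bounded and*
$$
\limsup_{T\to\infty}\frac1{NT}\int_0^T\mathbb E\|\tilde Q\|^2dt\le\frac C{k_1^2}\Big(\tau^2h^2+\nu_0^2h^{2-d}\log^{n+2}N\Big).\tag{17}
$$
*The expectation is over the agents' draws. For $J=\lfloor(\log N)/d\rfloor$, the right-hand side is at most $Ck_1^{-2}N^{4-2/d}\log^{n+2}N$ on every graph.*

*Proof.* The ball of radius 2 is invariant under each equation in (10), and $\|\dot y_i\|,\|\dot y_i'\|\le6$. Lemma 6 therefore applies with $\bar\theta=N^C$ and gives boundedness.

Write $F(t)\triangleq f(Q_0(t))$. For every $j$ and $p$, define the deterministic reference filter
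$$
\dot y_{j,p}=\gamma\big[\varphi_{j,p}(Q_0)(F-y_{j,p})-N^{-3}y_{j,p}\big],\qquad y_{j,p}(0)=0 .
$$
Then $\|y_{j,p}\|\le2$ and $y_{-1,p}=0$.

By Lemma 6, both $\hat Q_i-Q_0$ and $\operatorname{sat}(\ddot{\hat q}_i)-F$ are ultimately bounded by $N^C/k_1$. Since $\varphi_{j,p}$ is $2^j$-Lipschitz, the difference $D\triangleq y_i-y_{j_i,p_i}$ satisfies
$$
\dot D=-\gamma\big(\varphi_{j_i,p_i}(Q_0)+N^{-3}\big)D+\gamma u,\qquad\limsup_{t\to\infty}\|u\|\le N^C/k_1 .
$$
Hence $\limsup\|D\|\le N^{C+3}/k_1$ for every $\gamma$. The same holds for $y_i'-y_{j_i-1,p_i'}$. Define
$$
\zeta_i(t)\triangleq S\,\mathcal G_{j_i}(Q_0-p_i)\big(y_{j_i,p_i}-y_{j_i-1,p_i'}\big).
$$
These processes are independent and identically distributed. By (9) and Lemma 6, for $k_1\ge N^C$,
$$
k_1r=\mathcal H^{-1}(\mathbf 1F^\top-\zeta)+R,\qquad\limsup_{t\to\infty}\|R\|\le5/\sqrt N.\tag{18}
$$
The remainder $R$ is bounded uniformly in time and over the draws. Fatou's lemma thus gives $\limsup_t\mathbb E\|R\|^2\le25/N$.

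Next, we bound the error of the reference filters. The Lyapunov function $\mathcal V\triangleq\|y_{j,p}-f(p)\|^2/\gamma$ satisfies $\mathcal V(0)\le4/\gamma$ and
$$
\dot{\mathcal V}\le\varphi_{j,p}(Q_0)\big(\|F-f(p)\|^2-\|F-y_{j,p}\|^2\big)+4N^{-3}.\tag{19}
$$
Let
$$
E_j(t)\triangleq\int_{\mathbb R^d}\mathcal G_j(Q_0-p)\|F-y_{j,p}\|^2dp,\qquad E_{-1}\triangleq\|F\|^2\le4 .
$$
Multiply (19) by $(2\pi)^{-n}2^{jd}\le N$, integrate over $p\in\mathcal X$ and $t\in[0,T]$, and use $\|F-f(p)\|\le2\|Q_0-p\|$. The complement of $\mathcal X$ contributes at most $16/N$ to $E_j$. Since $4^j\le N$,
$$
\limsup_{T\to\infty}\frac1T\int_0^TE_j\,dt\le4d\,4^{-j}+\frac{4\operatorname{vol}(\mathcal X)}{N^2}+\frac{16}N\le C4^{-j}.\tag{20}
$$

Convolving $\mathcal G_j$ with the normal density of covariance $3\cdot4^{-j}I$ gives $\mathcal G_{j-1}$. In $\mathbb E\zeta_i$, extend the integration over $p_i$ from $\mathcal X$ to $\mathbb R^d$, at a cost of at most $4(J+1)/N\le4h$. The sum over $j_i$ then telescopes to $\int\mathcal G_J(Q_0-p)y_{J,p}\,dp$. Jensen's inequality gives
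$$
\|F-\mathbb E\zeta_i\|^2\le2E_J+32h^2.\tag{21}
$$
The same convolution identity, with $\mathcal G_j\le2^{jd}$, gives
$$
\mathbb E\|\zeta_i\|^2\le2S\sum_{j=0}^J2^{jd}(E_j+E_{j-1}).\tag{22}
$$
By independence,
$$
\frac1N\mathbb E\|\mathcal H^{-1}(\mathbf 1F^\top-\zeta)\|^2\le\tau^2\|F-\mathbb E\zeta_1\|^2+\nu_0^2\,\mathbb E\|\zeta_1\|^2 .
$$
By (20)–(22), the upper time average of the right-hand side is at most $C\big(\tau^2h^2+\nu_0^2S(J+1)h^{2-d}\big)$. Combining this with (18) and (6) proves (17). The final claim follows from $\tau\le N^2$ and $\nu_0^2\le N^3$. ∎

## VII. Results for Specific Topologies

Call a $\Delta$-regular graph an *expander* if all its adjacency eigenvalues other than the largest have modulus at most $2\sqrt\Delta$. Non-bipartite Ramanujan graphs [16] are examples.

**Corollary 1.** *Let $\chi=0$ and $w\ge2n$. Let $\bar\theta=N^a$ for a sufficiently large fixed $a$, and let $k_1\ge\Lambda^C$. For each architecture, $k_1U^*$ has the value in Table I up to a factor $C\log^CN$. With weights restricted to be shared, its value on every graph is $\tau$, up to such a factor. The constants may also depend on $a$ and on the grid dimension.*

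**Table I. Optimal error with constant weights ($d=2n$)**

| Topology | Pinned agents | Order of $\tau$ | $k_1U^*$ |
|---|---|---|---|
| Worst connected graph | Worst choice | $N^2$ | $N^{2-1/d}$ |
| Ring | One | $N^2$ | $N^{2-1/d}$ |
| Grid $[L]^D$ (a path if $D=1$) | One face | $L^2$ | $L^{2-\min\{D,4\}/d}$ |
| Complete graph | Any $N_b\ge1$ | $N/N_b$ | $N^{1-1/d}/N_b$ |
| Expander of degree $\Delta$ | All | $1$ | $\min\{N,\Delta^{\ell+2}\}^{-1/d}$ |

*Proof.* The claim for shared weights follows from Theorem 1 and the bound for zero weights in the proof of Theorem 2. For the table, we evaluate (11) and (15).

*Grid.* Here $\mathcal H$ is the Kronecker sum of the matrix of an end-pinned path and $D-1$ path Laplacians. Its eigenvalues are
$$
4\sin^2\frac{(2j_1-1)\pi}{4L+2}+\sum_{s=2}^D4\sin^2\frac{(j_s-1)\pi}{2L}\ \ge\ \frac{c\|j\|^2}{L^2},\qquad j\in[L]^D .
$$
It has an orthonormal eigenbasis of products of sines and cosines, with entries bounded by $C/\sqrt N$. Hence
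$$
\nu_0^2\le CL^{4-D}\sum_{j\in[L]^D}\|j\|^{-4}\le CL^{4-\min\{D,4\}}\log L .
$$
At a node with first coordinate $i$, the entry of $\mathcal H^{-1}\mathbf 1$ is $i(2L+1-i)/2$. Thus $\tau$ has order $L^2$, and $K_0\ge cL^{\min\{D,4\}}/\log L$. Since $M\le C$ and $\kappa\le CL^2$, also $\overline K\le CL^{\min\{D,4\}}$.

*Worst graph.* By Lemma 1, $\tau K_0^{-1/d}=\tau^{1-2/d}\nu_0^{2/d}\le N^{2-1/d}$. The path attains this order.

*Ring.* At position $i$ from the pinned agent, the entry of $\mathcal H^{-1}\mathbf 1$ is $N+i(N-i)/2$. So $\tau\ge cN^2$ and $K_0\ge cN$, while $\overline K\le N$.

*Complete graph.* With $B\triangleq\operatorname{diag}(N+b_i)$, we have $\mathcal H=B-\mathbf 1\mathbf 1^\top$ and
$$
\mathcal H^{-1}=B^{-1}+\frac{N(N+1)}{N_b}B^{-1}\mathbf 1\mathbf 1^\top B^{-1}.
$$
All entries lie in $[1/(2N_b),3/N_b]$. So $\tau$ has order $N/N_b$, and $K_0\ge cN$.

*Expander.* Here $\mathcal H=(\Delta+1)I-A$, $P=(A+I)/(\Delta+1)$, and $\tau=1$. On $\mathbf 1^\perp$, the operator norm of $\mathcal H^{-1}P^\ell$ is at most $C\Delta^{-1-\ell/2}$. Hence $\nu_\ell^2\le N^{-1}+C\Delta^{-\ell-2}$, and $K_\ell\ge c\min\{N,\Delta^{\ell+2}\}$. The bounds $M\le(\Delta+1)^\ell$ and $\kappa\le2\Delta+1$ give the matching estimate for $\overline K$. ∎

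On these rings and grids, an optimally weighted GNN or GAT of fixed size beats an optimally weighted DNN by at most logarithmic factors. This is compatible with the constant-factor improvements reported in [1], and it limits how far they can grow at high gain. On expanders with $N\ge\Delta^{k+1}$, message passing lowers the error coefficient from $\Delta^{-2/d}$ to $\Delta^{-(k+1)/d}$, up to logarithms. Attention changes none of the exponents.

**Remark 2.** The ideal weights in [1] minimize a node-wise loss, and the minimizer is assumed to be unique. Suppose that $G$ is a ring or a complete graph, and that the search space is a subset of $\Theta$ invariant under graph automorphisms. The loss is also invariant, so uniqueness forces $\theta_1=\dots=\theta_N$. In the setting of Corollary 1, these ideal weights miss the optimal worst-case error by a factor $N^{1/(2n)}$, up to logarithms. By Remark 1, this is also true for $\chi=1$.

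## VIII. Conclusion

For high-gain observers with constant weights and fixed-size networks, at most about $\min\{N,M\kappa^2\}$ agents can pool their approximation power. This limit is attained, up to logarithms, in the cases of Table I, and shared weights forfeit almost all of it. A local update law reaches the worst-graph rate in expected time-averaged error, however slowly it adapts.

The lower bound does not cover time-varying weights or low gains, and the two bounds need not agree on other graphs. The exponents in the gain and weight thresholds were not optimized. The individual networks in the constructions have large outputs, so their behavior under measurement noise and agent failure needs separate study.

## Appendix

*Proof of Lemma 1.* Join $j$ to a pinned agent by a path. For any $z\in\mathbb R^N$, this writes $z_j$ as a sum of at most $N$ terms whose squares occur in $z^\top\mathcal Hz$. Hence $z_j^2\le Nz^\top\mathcal Hz$. Summing over $j$ gives $\underline\lambda\ge N^{-2}$, and so $\tau\le N^2$. Taking $z=\mathcal H^{-1}e_j$ gives $(\mathcal H^{-1})_{jj}\le N$, and so $\nu_0^2\le N/\underline\lambda\le N^3$.

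The diagonal entries of $\mathcal H$ are at least 1, and Laplacian eigenvalues are at most $N$. This bounds $\bar\lambda$. By the Cauchy–Schwarz inequality,
$$
N\tau\ge\mathbf 1^\top\mathcal H^{-1}\mathbf 1\ge N^2/(\mathbf 1^\top\mathcal H\mathbf 1)\ge N .
$$
Also, $\sqrt N\tau=\|\mathcal H^{-1}P^m\mathbf 1\|\le N\nu_m$, which gives $K_m\le N$. Finally, $I-\mathcal H/\bar\lambda$ is nonnegative and irreducible, with spectral radius below 1. Its Neumann series shows that $\mathcal H^{-1}$ is positive. ∎

*Proof of Lemma 2.* The first claim follows from $|\sigma|\le1$. For the second, (2) is a composition of a bounded number of maps between spaces of dimension at most $\Lambda^C$. Each coordinate of each map is a polynomial of bounded degree with coefficients in $\{0,1\}$, a hyperbolic tangent, or a softmax coordinate. The last two have absolutely bounded partial derivatives up to order two. All intermediate values are at most $\Lambda^C$, so the chain rule gives the claim. ∎

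*Proof of Lemma 3.* Multiply $f$ by a fixed smooth compactly supported cutoff equal to 1 on $\Omega$. Then $f(\cdot-y)-f$ has norm at most $C\|y\|$ in both $L^2(\mathbb R^d)$ and $L^\infty(\mathbb R^d)$.

Let $\varrho$ be a real Schwartz function of integral 1 whose Fourier transform is supported in the unit ball. The convolution $S_j\triangleq f*\big(2^{jd}\varrho(2^j\cdot)\big)$ is within $C2^{-j}$ of $f$ in both norms. Put $f_0\triangleq S_0$ and $f_j\triangleq S_j-S_{j-1}$ for $j\ge1$, and write $R\triangleq2^j$. Then $\hat f_j$ is supported in the ball of radius $R$, and $\|f_j\|_{L^2}\le C/R$.

The Fourier transform of $\sigma'$ is $\mathsf m(s)=\pi s/\sinh(\pi s/2)$, which is at least 1 on $[-1,1]$. For $u\in\mathbb S^{d-1}$ and $b\in\mathbb R$, define the real function
$$
g_j(u,b)\triangleq\frac1{2(2\pi)^d}\int_{-R}^R\frac{\hat f_j(su)\,|s|^{d-1}}{\mathsf m(s/R)}\,e^{\mathrm isb}\,ds .
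$$
Fourier inversion in polar coordinates and Plancherel's theorem give
$$
f_j(x)=\iint g_j(u,b)\,R\sigma'\big(R(u^\top x-b)\big)\,db\,du,\qquad
\|g_j\|_{L^2}^2\le CR^{d-1}\|f_j\|_{L^2}^2\le CR^{d-3}.
$$
Restrict the integral to $\mathcal D\triangleq\mathbb S^{d-1}\times[-J-2,J+2]$. Since $\sigma'(s)\le4e^{-2|s|}$, the Cauchy–Schwarz inequality bounds the change on $\Omega$ by $CR^{d/2-1}e^{-2R(J+1)}$. These changes sum over $j$ to at most $Ch$.

On $\mathcal D$, define the probability density
$$
\pi_j\triangleq\frac12\Big(\frac{g_j^2}{\|g_j\|_{L^2(\mathcal D)}^2}+\frac1{\operatorname{vol}(\mathcal D)}\Big),
$$
or take it uniform if $g_j$ vanishes on $\mathcal D$. Then $g_j^2/\pi_j\le CR^{d-3}$, and the arithmetic–geometric mean inequality gives $|g_j|/\pi_j\le C\sqrt{J+1}\,R^{(d-3)/2}$.

Draw $j$ uniformly from $\{0,\dots,J\}$ and $(u,b)$ from $\pi_j$, and set
$$
\zeta(x)\triangleq(J+1)\frac{g_j(u,b)}{\pi_j(u,b)}R\,\sigma'\big(R(u^\top x-b)\big).
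$$
The parameter bounds follow at once. On $\Omega$, the mean is within $Ch$ of $S_J$, and hence of $f$. Finally, $\int R^2\sigma'(Rs)^2ds\le CR$ gives
$$
\mathbb E\zeta(x)^2\le C(J+1)\sum_{j=0}^J2^{j(d-2)}\le C(J+1)^2h^{2-d}.\qquad\blacksquare
$$

*Proof of Lemma 4.* Set all attention vectors to zero. For the GNN, divide each hidden matrix described below by $|\bar{\mathcal N}_i|$. The GNN and GAT then aggregate with $P$, and the DNN with $I$.

We use finite differences of $\sigma$, as in [17], with a small step $\eta>0$. Since $\sigma(s)=s+O(s^3)$, a layer with identity weights *relays* a signal: it maps $\eta Y$ to $\eta PY$, or to $\eta Y$ for the DNN, with an error of order $\eta^3$. A signal common to all agents is unchanged by $P$. The constants in $O(\cdot)$ below are at most $N^C$ and are independent of $\eta$.

(a) Let $j^*\triangleq k-1-m$. If $j^*=0$, put $x'\triangleq x$. Otherwise, let layer 0 compute $\sigma(\eta x)$, and relay this signal to layer $j^*$. Division by $\eta$ there recovers $x'=x+O(\eta^2)$.

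For each of the $n$ components, layer $j^*$ has the two neurons
$$
\sigma(\mathsf a^\top x'+\mathsf b+\eta\mathsf c),\qquad\sigma(\mathsf a^\top x'+\mathsf b).
$$
Their differences form the matrix $\eta\zeta(x)+O(\eta^2)$. The next layer takes these differences, the remaining $m$ hidden layers relay them, and the output layer divides by $\eta$. The output is $P^m\zeta(x)+O(\eta)$.

(b) Layer 0 has the $2d$ neurons $\sigma(1\pm\eta e_s^\top x)$, $s\in[d]$. Since $\sigma'(1)$ and $\sigma''(1)$ are nonzero, central differences give an affine map with coefficients $O(\eta^{-2})$ that sends these outputs to $(x,\|x\|^2)+O(\eta^2)$. If $k>2$, scale this signal by $\eta$ and relay it.

The last hidden layer can therefore form $u=-s_i\|x-p_i\|^2+O(\eta^2)$. The identity
$$
\frac{\mathsf c_i}{2\eta}\Big(1+\sigma\Big(\frac{u+\ln\eta}2\Big)\Big)=\frac{\mathsf c_ie^u}{1+\eta e^u}=\mathsf c_ie^{-s_i\|x-p_i\|^2}+O(\eta)
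$$
defines the required neuron and the vector $\omega_i$.

In both parts, $\eta=N^{-C}$ gives the stated accuracy with weights of polynomial size. ∎

*Proof of Lemma 5.* Write $x=(q,v)$, and let $f_\circ(q,v)\triangleq-q/\max\{1,\|q\|\}$. On $\Omega$, its flow is the rotation generated by $X\triangleq v^\top\nabla_q-q^\top\nabla_v$.

Fix a nonzero smooth function $\xi_0$ with compact support in the open unit ball. For small $h$, choose $I\ge ch^{-d}$ points $p_a$ with $1/4\le\|p_a\|\le1/2$ and mutual distances at least $2h$. For $u\in\{0,1\}^I$, define
$$
\xi\triangleq\epsilon h^3\sum_au_a\,\xi_0\Big(\frac{x-p_a}h\Big),\qquad
\rho\triangleq1+\partial_{v_1}^2\xi,\qquad
f_u\triangleq f_\circ+\frac{\partial_{q_1}\xi-X\partial_{v_1}\xi}{\rho}\,e_1 .
$$
The derivatives of $\xi$ up to order three are at most $C\epsilon$. For a small constant $\epsilon$, it follows that $\rho\ge1/2$, and that $f_u-f_\circ$ is 1-Lipschitz and bounded by 1. The perturbation vanishes near $\partial\Omega$, so $\Omega$ is invariant and $f_u\in\mathcal F$. Also, $\int\rho\,d\mu=1$.

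Since $\partial_{v_1}X=X\partial_{v_1}+\partial_{q_1}$, on $\Omega$ we have
$$
\operatorname{div}\big(\rho\,(v,f_u)\big)=X\partial_{v_1}^2\xi+\partial_{v_1}\big(\partial_{q_1}\xi-X\partial_{v_1}\xi\big)=0 .
$$
Liouville's theorem gives (iii).

Suppose that $u_a=1$, and write $x=p_a+hy$ with $\|y\|\le1$. The numerator of the perturbation is
$$
-\epsilon h\,X(p_a)^\top\nabla\partial_{v_1}\xi_0(y)+O(\epsilon h^2),
$$
where the vector $X(p_a)$ has norm $\|p_a\|\ge1/4$. A nonzero smooth function of compact support has a nonzero derivative in every direction. By compactness of the sphere, the $L^2$ norm of $X(p_a)^\top\nabla\partial_{v_1}\xi_0$ is therefore at least a positive constant. For small $h$, each coordinate in which $u$ and $u'$ differ thus contributes at least $ch^{d+2}$ to $\|f_u-f_{u'}\|_\mu^2$.

For $I\ge8$, the Varshamov–Gilbert bound [18, Lemma 2.9] provides at least $2^{I/8}$ binary vectors at mutual Hamming distance at least $I/8$. The corresponding drifts satisfy (i) and (ii). ∎

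*Proof of Lemma 6.* With $g\triangleq\mathbf 1f(Q_0)^\top-\psi(\hat Q,\theta)$, the error system is
$$
\ddot{\tilde q}=g-k_1\mathcal H(\dot{\tilde q}+\alpha_1\tilde q).\tag{23}
$$
Consider a mode of $\mathcal H$ with eigenvalue $\lambda$, and put $\beta\triangleq k_1\lambda$. For $k_1\ge4\alpha_1N^2$, the polynomial $s^2+\beta s+\alpha_1\beta$ has negative roots $-s_1,-s_2$, with $s_2\ge\beta/2$.

The impulse response $\mathsf h=e^{-s_1t}*e^{-s_2t}$ has $L^1$ norm $1/(\alpha_1\beta)$. Its derivative $e^{-s_2t}-s_1\mathsf h$ has $L^1$ norm at most $2/s_2\le4/\beta$. Summing over the modes shows that (23) is an exponentially stable linear system whose $L^\infty$ gain from $g$ to $\tilde Q$ is at most $CN^3/k_1$.

By Lemma 2, $\|g\|\le\Lambda^C$ at all times if $\chi=0$, and as long as $\|\tilde Q\|\le1$ if $\chi=1$. In the latter case $\tilde Q(0)=0$, so the gain bound gives $\|\tilde Q\|\le\Lambda^C/k_1\le1/2$ for as long as $\|\tilde Q\|\le1$. By continuity, this holds for all time. In both cases the solution is global, has a bound independent of $\theta(\cdot)$, and satisfies $\limsup\|\tilde Q\|\le\Lambda^C/k_1$.

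It follows that $k_1\mathcal Hr$, and hence $\dot{\hat Q}$, is ultimately bounded by $\Lambda^C$. Lemma 2 and the Lipschitz property of $f$ then give $\|\dot g\|\le\Lambda^C$ for almost all large $t$. The derivative $\dot{\tilde q}$ solves (23) with input $\dot g$, so $\limsup\|\ddot{\tilde q}\|\le\Lambda^C/k_1$.

Finally, (23) gives $k_1r=\mathcal H^{-1}(g-\ddot{\tilde q})$. By Lemma 2, $\|g-\mathcal H\mathcal E(Q_0,\theta)\|\le\Lambda^C\|\tilde Q\|$ for large $t$. Together with $\underline\lambda\ge N^{-2}$, these prove the remaining bound. ∎
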